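# Reliable Robustness Analysis by Vertex Sampling: A Cube-Root Law for the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhou showed that about $\varepsilon^{-1}\ln(1/\delta)$ samples of a constrained parameter set are necessary and sufficient for estimating worst-case performance with accuracy $1-\varepsilon$ and confidence $1-\delta$. Their samples come from the distribution that measures the accuracy. We ask how many are needed if the performance index is quasi-convex and the samples may be placed anywhere in the set. For a box of arbitrary dimension the answer is $\varepsilon^{-1/3+o(1)}\ln(1/\delta)$, and random vertices attain it. The reason is that a convex set containing all but a fraction $\eta$ of the vertices of a cube contains all but $\eta^{3-o(1)}$ of its volume. The exponent $1/3$ survives any fixed number of linear constraints. Under one convex quadratic constraint, however, it can happen that no algorithm saves a single sample.

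## 1 Introduction

Worst-case analysis over a box of $n$ parameters is NP-hard even for convex performance indices [12]. The maximum is then attained at a vertex, but there are $2^n$ vertices, and the known reductions leave exponentially many [2]. Randomized algorithms ask only for a value that is exceeded on at most a fraction $\varepsilon$ of the volume. Khargonekar and Tikku [9] and Tempo, Bai and Dabbene [17] showed that the largest of

$$N\ \ge\ \frac{\ln(1/\delta)}{\ln\frac1{1-\varepsilon}} \tag{1}$$

sampled values has this property with probability at least $1-\delta$. The formula goes back to Wilks [18]. Chen and Zhou [4] extended it to a constrained subset, with accuracy measured by relative volume. They also showed, without assuming a continuous distribution, when (1) is necessary.

That necessity concerns one way of sampling. For a convex index, samples from the interior seem wasteful. In this paper we ask whether (1) is still the minimum effort for such indices, and how the answer depends on the constraints. We obtain three answers, all independent of $n$.

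- **No constraints.** The minimum number of evaluations is $\varepsilon^{-1/3+o(1)}\ln(1/\delta)$. Uniformly random vertices attain it, and the lower bound holds for adaptive algorithms.
- **Linear constraints.** For a fixed number of constraints, every exponent $s>1/3$ is attainable. If the center of the box is feasible, the volume of the constrained subset enters only through its logarithm.
- **One quadratic constraint.** For a ball that retains about half of the box, (1) is exactly optimal among all algorithms.

The closest earlier work also changes the sampling distribution. Nemirovski and Shapiro [13] draw scenarios from an enlarged distribution and use concentration of measure. Choi, Deo, Lagoa and Subramanyam [5] scale the constraints and use tail asymptotics. Enlarging a box produces inadmissible parameters, so the estimate may exceed the true worst case. All our samples are admissible. For such samples we know of no earlier dimension-free bound of smaller order than $1/\varepsilon$.

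The exponent is the ratio of the variances of a uniform variable on $[-1,1]$ and a random sign. For Gaussian measures, the analogous effect of tripling the variance follows from the dilation inequality of Landau and Shepp [10]. The vertex distribution is not a dilation of the uniform one, and the standard comparison between them, Kahane's contraction principle [8], gives only the exponent $1$. Dyer, Füredi and McDiarmid [6] studied the volume spanned by a random set of vertices, whereas we must treat every set. Our proof combines Kahane's argument, the method of Ahlswede and Gács [1], and a rounding by symmetric steps.

Section 2 formulates the problem. Section 3 compares vertices with volume, and Section 4 treats linear constraints. Section 5 derives sufficient and necessary sample sizes.

## 2 Preliminaries and Problem Formulation

Let $Q=[-1,1]^n$ and let $\mathrm{vol}$ be the uniform probability measure on $Q$. Let $Q_C\subseteq Q$ be the constrained subset, with $\rho:=\mathrm{vol}(Q_C)>0$. Except in Corollary 3, $Q_C$ is convex and the index $u:Q_C\to\mathbb R$ is *quasi-convex*, meaning that its sublevel sets are convex. Two examples follow.

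- *Robust performance.* If the transfer function $T_{zv}$ is affine in $q$, then $\|T_{zv}\|_\infty$ and $\|T_{zv}\|_2$ are convex in $q$.
- *Quadratic stability.* If $A(q)$ is affine and $P$ is a fixed Lyapunov matrix, then $\lambda_{\max}(A(q)^TP+PA(q))$ is convex in $q$.

Closed-loop norms need not be quasi-convex in general, and our results do not cover that case.

We write $|x|$ for the Euclidean norm and $x\circ y$ for the entrywise product. The vectors $V,V^1,V^2,\dots$ are independent and uniform on $\{-1,1\}^n$. Put

$$X_m:=\sum_{j=1}^m2^{-j}V^j,\qquad U:=\sum_{j=1}^\infty 2^{-j}V^j .$$

Then $U$ is uniform on $Q$, and $U=X_m+2^{-m}U'$ with $U'$ uniform on $Q$ and independent of $V^1,\dots,V^m$.

### 2.1 The Reliability Requirement

An *algorithm with $N$ evaluations* chooses points $q^1,\dots,q^N\in Q_C$, possibly at random and using the values already seen. It returns $\hat u_{\max}=\max_iu(q^i)$. Let $F_u(x):=\mathrm{vol}\{q\in Q_C:u(q)\le x\}/\rho$, and let $\varepsilon,\delta\in(0,1)$. As in [4], the algorithm is *reliable* if

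$$\Pr\{F_u(\hat u_{\max})\ge1-\varepsilon\}\ge1-\delta .$$

Let $\gamma:=\min\{x:F_u(x)\ge1-\varepsilon\}$ and $K:=\{q\in Q_C:u(q)<\gamma\}$. Whether or not $F_u$ is continuous,

$$K\text{ is convex},\qquad \mathrm{vol}(Q_C\setminus K)\ge\rho\varepsilon, \tag{2}$$

and the algorithm succeeds exactly when some $q^i$ lies outside $K$.

### 2.2 Two Sampling Schemes

- **Vertex scheme**, for $Q_C=Q$. Evaluate $u$ at independent uniformly random vertices.
- **Tied scheme**, for $Q_C=\{q\in Q:Gq\le\beta\}$ with $G\ne0$ having $k$ rows. Fix $\tau\in(0,1)$ and an integer $T$. Independently for each $i$, set $q_i$ to a random sign with probability $1-\tau$, and otherwise put $i$ in one of $T$ groups, chosen uniformly. Let $\Pi$ be the set of points of $Q$ that have these signs and are constant on each group. One *trial* evaluates $u$ at all vertices of $\Pi\cap Q_C$. There are at most $2^{2T+k}$ of them.

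## 3 Vertices and Volume

Define
$$\psi(\varepsilon):=\inf\Pr\{V\notin K\},$$
where the infimum is over all $n$ and all convex $K\subseteq\mathbb R^n$ with $\mathrm{vol}(Q\setminus K)\ge\varepsilon$. We repeatedly use the fact that if $x\notin K$, then at least one of $x\pm d$ lies outside $K$.

We need three lemmas. The first is Kahane's argument [8], applied to sets that need not be symmetric.

**Lemma 1.** *If $K$ is convex, then $\Pr\{U\notin K\}\le2\Pr\{V\notin K\}$.*

**Proof.** The vector $U$ has the law of $\xi\circ V$, where $\xi$ is uniform on $[0,1]^n$ and independent of $V$. Condition on $\xi$ and relabel so that $\xi_1\ge\dots\ge\xi_n$. Then $\xi\circ V$ is a convex combination of the points $S_j=(V_1,\dots,V_j,0,\dots,0)$, $0\le j\le n$. So if $\xi\circ V\notin K$, there is a first $j$ with $S_j\notin K$. Given this $j$ and $S_j$, the vector $V-S_j$ is symmetrically distributed. Hence $V\notin K$ with conditional probability at least $1/2$. $\square$

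The second lemma is a quantitative form of the link between relative entropy $D$ and hypercontractivity found in [1].

**Lemma 2.** *Let $W$ be a transition kernel between finite sets, $\mu$ a positive input distribution, and $\lambda=\mu W$. Suppose that $W(y|x)\le H\lambda(y)$ for all $x,y$, and that $D(\nu W\|\lambda)\le s_0D(\nu\|\mu)$ for all $\nu$. Let $\alpha>0$ satisfy $0<s_1:=(1+\alpha)H^\alpha s_0\le1$. If $W^{\otimes n}(\mathcal B|x)\ge c$ for every $x\in\mathcal A$, then*
$$\lambda^{\otimes n}(\mathcal B)\ge c^{1+1/\alpha}\,\mu^{\otimes n}(\mathcal A)^{s_1}.$$

**Proof.** Put $p_1=1+1/\alpha$ and $p_2=p_1/s_1=1/(\alpha H^\alpha s_0)$. For $0\le h\le H$,
$$h^{1+\alpha}-1-(1+\alpha)(h-1)\le\alpha(1+\alpha)H^\alpha(h\ln h-h+1).$$
Indeed, both sides and their first derivatives vanish at $h=1$, and the second derivatives satisfy the same inequality. Take $h=\nu W/\lambda$ and integrate against $\lambda$. Using $\ln z\le z-1$, we get
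$$\ln\|h\|_{L^{1+\alpha}(\lambda)}\le\alpha H^\alpha D(\nu W\|\lambda)\le D(\nu\|\mu)/p_2 .$$
For $f>0$, the inequalities of Jensen and Hölder now give
$$E_\nu\ln Wf\le\ln E_\lambda[hf]\le\ln\|f\|_{L^{p_1}(\lambda)}+D(\nu\|\mu)/p_2 .$$
Choosing $\nu$ proportional to $(Wf)^{p_2}\mu$ yields $\|Wf\|_{L^{p_2}(\mu)}\le\|f\|_{L^{p_1}(\lambda)}$. Since $p_2\ge p_1$, Minkowski's integral inequality extends this bound to $W^{\otimes n}$. Apply it to the indicator of $\mathcal B$. $\square$

**Lemma 3.** *Let $\mu$ be uniform on $\{-1,1\}^M$. Let $W$ output the $j$-th entry of its input with probability $\omega_j$, without revealing $j$. Then $D(\nu W\|\mu W)\le\big(\sum_j\omega_j^2\big)D(\nu\|\mu)$ for all $\nu$.*

**Proof.** A sign with mean $x$ has relative entropy $\varphi(x)=\sum_{l\ge1}x^{2l}/(2l(2l-1))$ with respect to a fair sign. Let $x_j$ be the mean of the $j$-th entry under $\nu$. By Jensen and Cauchy–Schwarz,
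$$\Big(\sum_j\omega_jx_j\Big)^{2l}\le\Big(\sum_j\omega_j|x_j|^l\Big)^2\le\sum_j\omega_j^2\,\sum_jx_j^{2l}.$$
Hence $\varphi(\sum_j\omega_jx_j)\le\sum_j\omega_j^2\sum_j\varphi(x_j)$. Finally, $\sum_j\varphi(x_j)\le D(\nu\|\mu)$ because $\mu$ is a product measure. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that, with $L=\ln(3/\varepsilon)$,*
$$\psi(\varepsilon)\ge\varepsilon^{1/3}\exp\big(-C\sqrt{L\ln L}\big).$$

**Proof.** Let $K$ be convex with $\mathrm{vol}(Q\setminus K)\ge\varepsilon$, and fix $m\ge1$. Conditioning on $X_m$ and applying Lemma 1 to $U'$ gives

$$\Pr\{X_m+2^{-m}V^{m+1}\notin K\}\ge\varepsilon/2. \tag{3}$$

We round this point to a vertex. Start from $y=V^{m+1}$ and $x=X_m+2^{-m}y$. For $j=m,m-1,\dots,1$, draw a fresh uniform sign vector $\sigma^j$ and perform the step

$$d:=2^{-j}(V^j-y),\qquad x\leftarrow x+\sigma^j\circ d,\qquad y_i\leftarrow V_i^j\ \text{ whenever }\sigma_i^j=1. \tag{4}$$

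After step $j$ we have $x=X_{j-1}+2^{-(j-1)}y$, where $X_0=0$. So the final point has coordinates $x_i=V_i^{J_i}$, where $J_i$ is the least $j$ with $\sigma^j_i=1$, and $J_i=m+1$ if there is none.

The rounding therefore applies the kernel of Lemma 3 independently to each word $(V_i^1,\dots,V_i^{m+1})$. The weights are $2^{-1},\dots,2^{-m},2^{-m}$, so we may take
$$s_0=\tfrac13(1+2\cdot4^{-m}),\qquad H=2 .$$

Each step is symmetric. If $x\notin K$ before a step, then $x\notin K$ after it with probability at least $1/2$. Thus every input in the event (3) is sent to a vertex outside $K$ with probability at least $2^{-m}$. By Lemma 2,
$$\Pr\{V\notin K\}\ge2^{-m(1+1/\alpha)}(\varepsilon/2)^{s_1},\qquad s_1=(1+\alpha)2^\alpha s_0,$$
provided $s_1\le1$.

For large $L$, take $m=\lceil\ln L\rceil$ and $\alpha=\sqrt{m/L}$. Then $s_1=1/3+O(\alpha)$, and the claim follows. For bounded $L$ it follows from Lemma 1. $\square$

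**Remark 1.** In geometric terms, the convex hull of any $(1-\eta)2^n$ vertices has volume at least $1-\eta^{3-o(1)}$ as $\eta\to0$, uniformly in $n$. Theorem 4 below shows that the exponent $3$ cannot be increased.

For moderate $\varepsilon$, an explicit bound with a weaker exponent is more useful.

**Theorem 2.** *For all $\varepsilon\in(0,1)$, $\ \psi(\varepsilon)\ge(\varepsilon/36)^{5/9}$.*

**Proof.** By (3), the point $X=(V^1+V^2)/2$ lies outside $K$ with probability at least $\varepsilon/2$. Form vertices $Y,Y'$ by filling the zero coordinates of $X$ with sign vectors $\sigma,\sigma'$. The pairs $(\sigma_i,\sigma_i')$ are independent pairs of fair signs with correlation $-7/9$. Then the pairs $(Y_i,Y_i')$ are independent pairs of fair signs with correlation $\varrho=1/9$. The small-set expansion theorem [14, Chapter 9] states that for such vectors
$$\Pr\{Y\notin K,\ Y'\notin K\}\le\Pr\{V\notin K\}^{2/(1+\varrho)}=\Pr\{V\notin K\}^{9/5}.$$

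Now fix $X\notin K$. If $X$ has no zero coordinate, then $Y=Y'\notin K$. Otherwise, one of any two opposite fillings lies outside $K$. So there is an odd $\pm1$-valued function $f$ such that $f(\sigma)=1$ implies $Y\notin K$. Since $f$ has mean zero, its Fourier expansion gives $E[f(\sigma)f(\sigma')]\ge-7/9$. Hence $f(\sigma)=f(\sigma')=1$ with probability at least $\frac14(1-\frac79)=\frac1{18}$. Therefore $\varepsilon/36\le\Pr\{V\notin K\}^{9/5}$. $\square$

## 4 Linear Constraints

In this section $Q_C$ is defined by $k$ linear inequalities, $K$ is convex, and $A:=Q_C\setminus K$. We replace $G$ by a matrix with the same row space and $k'\le k$ orthonormal rows. Then $Q_C=\{q\in Q:Gq\in P\}$ for a convex polyhedron $P\subseteq\mathbb R^{k'}$.

Both (3) and (4) may leave $Q_C$, so each needs a substitute. For (4) we use the Hobby–Rice theorem [7]: for every integrable $f:[0,r]\to\mathbb R^k$ there are points $0=z_0\le z_1\le\dots\le z_{k+1}=r$ with
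$$\sum_{l=0}^k(-1)^l\int_{z_l}^{z_{l+1}}f=0 .$$
Bárány and Lovász [3] used Borsuk's theorem in a related way to count faces.

**Lemma 4.** *Let $x\in A$, let $|x_i|+|d_i|\le1$ for all $i$, and let $r>k$. Let the pairs $(\sigma_i,g_i)$ be independent and uniform on $\{-1,1\}\times\{1,\dots,r\}$. For $t\in[-1,1]^r$, put $x(t)_i:=x_i+t_{g_i}\sigma_id_i$. With probability at least $1/(2r^k)$, there is a $t$ with $t_{k+1}=\dots=t_r=1$ and $x(t)\in A$.*

**Proof.** Call a $k$-dimensional face of $[-1,1]^r$ *good* if it contains a point $t$ with $x(t)\in A$. Signed permutations of $\{1,\dots,r\}$ preserve the law of $(\sigma,g)$ and act transitively on these faces. So all of them are good with the same probability. It suffices to give a fixed list of at most $2r^k$ faces, one of which is always good.

Write $Gx(t)=Gx+\sum_gt_gf_g$. Apply the Hobby–Rice theorem to the function equal to $f_g$ on $[g-1,g)$. Let $t_g$ be the integral over $[g-1,g]$ of the function equal to $(-1)^l$ on $(z_l,z_{l+1})$. Then $Gx(\pm t)=Gx$, so both $x(t)$ and $x(-t)$ lie in $Q_C$. Their midpoint is $x$, so one of them lies in $A$.

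For $1\le l\le k$, choose $c_l\in\{1,\dots,r\}$ with $z_l\in[c_l-1,c_l]$. For every $g\notin\{c_1,\dots,c_k\}$ we have $t_g=(-1)^{\#\{l:\,c_l<g\}}$. Thus $t$ lies in a $k$-dimensional face that can be chosen as a function of $(c_1,\dots,c_k)$ alone. These faces and their negatives form the list. $\square$

The substitute for (3) replaces the vertex $V^{m+1}$ by a simplex.

**Lemma 5.** *Let $a=\mathrm{vol}(A)>0$ and $\ell=\ln(e/a)$. Let $\pi$ be the probability that*
$$X_m+2^{-m}\,\mathrm{conv}\{V^{m+1},\dots,V^{m+k+1}\}$$
*meets $A$. There is $c>0$, depending only on $k$ and $m$, such that $\pi\ge c\,a\,\ell^{-(k+1)}$. If $0\in Q_C$, then also $\pi\ge c\,(a/\rho)\,\ell^{-(2k+1)}$.*

**Proof.** Let $C_k$ be a large constant, and put
$$R=\lceil C_k\ell\rceil,\qquad\Lambda=C_k\sqrt\ell,\qquad M=m+2R,\qquad b=2^{R-1}.$$
Write $U=X_M+2^{-M}U'$, $V'=V^{M+1}$ and $P_\Lambda=\{z\in P:|z|\le\Lambda\}$.

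*Step 1: a linear correction.* For $j\in I:=\{m+1,\dots,m+R\}$, let $\chi_j=(1,GV^j)\in\mathbb R^{k'+1}$, and put $\Sigma=\sum_{j\in I}\chi_j\chi_j^T$. The matrix $E\chi_j\chi_j^T$ is the identity $\mathrm{Id}$, and $E|\chi_j|^4\le3(k+1)^2$.

Let $R_0=24(k+1)^2$. The average of $R_0$ of the matrices $\chi_j\chi_j^T$ has mean squared Frobenius distance at most $1/8$ from $\mathrm{Id}$. So it is within $1/2$ of $\mathrm{Id}$ with probability at least $1/2$. Using disjoint blocks of $R_0$ indices, we see that $\Sigma\succeq\mathrm{Id}$ except with probability $2^{-\lfloor R/R_0\rfloor}$.

When $\Sigma\succeq\mathrm{Id}$, the linear forms $\Delta_j(z):=\chi_j^T\Sigma^{-1}(0,z)$ satisfy
$$\sum_{j\in I}\Delta_j(z)=0,\qquad\sum_{j\in I}\Delta_j(z)GV^j=z,\qquad|\Delta_j(z)|\le|z| .$$
Define affine maps
$$\Phi_z(v):=X_M+2^{-M}v+2^{-M}\sum_{j\in I}\Delta_j(z-Gv)V^j .$$
Then $G\Phi_z(v)=GX_M+2^{-M}z$ for every $v$. If $|z|\le b$ and $|Gv|\le b$, the coefficient of each $V^j$, $j\in I$, is at least $2^{-m-R}-2^{-M}\cdot2b=0$. In that case

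$$\Phi_z(v)\in X_m+2^{-m}\,\mathrm{conv}\{V^{m+1},\dots,V^M,v\}. \tag{5}$$

*Step 2: contraction.* Condition on $V^1,\dots,V^M$ with $\Sigma\succeq\mathrm{Id}$. Let
$$Z=\{z:|z|\le b,\ GX_M+2^{-M}z\in P_\Lambda\},\qquad K'=\{v:\Phi_z(v)\in K\text{ for all }z\in Z\}.$$
The set $K'$ is convex. If $U\in A$, $|GU|\le\Lambda$ and $|GU'|\le b$, then $z=GU'$ lies in $Z$ and $\Phi_z(U')=U$. Hence $U'\notin K'$. By Lemma 1, this has conditional probability at most $2\Pr\{V'\notin K'\}$.

Suppose now that $V'\notin K'$, $|GV'|\le b$ and $|GU'|\le b$. Then $\Phi_z(V')\notin K$ for some $z\in Z$, and by (5) this point lies in $A$. Moreover, the event
$$F:=\{\mathrm{dist}(GU,P_\Lambda)\le2^{-R}\}$$
occurs.

For a set $J$ of indices larger than $m$, let $E_J$ be the event that $X_m+2^{-m}\mathrm{conv}\{V^j:j\in J\}$ meets $A$. Put $J^*=\{m+1,\dots,M+1\}$. Bounding the excluded events by the inequalities of Hoeffding and Chebyshev, we obtain
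$$a\le2\Pr(E_{J^*}\cap F)+2^{-\lfloor R/R_0\rfloor}+2ke^{-\Lambda^2/(2k)}+5k/b^2 .$$
If $C_k$ is large enough, the last three terms sum to at most $a/2$, and $2^{-R}\le a$.

*Step 3: reduction to $k+1$ vertices.* Suppose that $E_{J^*}$ occurs, and fix a point of $A$ that witnesses it. The convex weights that give the same image under $G$ form a polytope. Each vertex of this polytope has at most $k+1$ nonzero weights and yields a point of $Q_C$. By convexity, one of these points lies outside $K$. So $E_J$ occurs for some $J\subseteq J^*$ with $|J|=k+1$, and

$$a/4\le(2R+1)^{k+1}\max_{|J|=k+1}\Pr(E_J\cap F). \tag{6}$$

Each such $E_J$ has probability $\pi$. This proves the first bound.

*Step 4: the case $0\in Q_C$.* We use two published facts.

- An orthogonal projection onto $\mathbb R^{k'}$ of a vector with independent coordinates, whose densities are at most $B$, has density at most $(CB)^{k'}$ for an absolute constant $C$ [15, Theorem 1.1].
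- An isotropic log-concave density on $\mathbb R^{k'}$ is at least $2^{-8k'}$ on the ball of radius $1/9$ about the origin [11, Theorem 5.14].

Below, $\lesssim$ hides constants depending on $k$ and $m$. The second fact, applied to $\sqrt3\,GU$, gives $\mathrm{Leb}(P_{1/16})\lesssim\rho$. Since $P$ is convex and contains $0$, we have $P_\Lambda\subseteq16\Lambda P_{1/16}$. By Steiner's formula and the monotonicity of its coefficients, the $2^{-R}$-neighborhood of $P_\Lambda$ has Lebesgue measure $\lesssim\Lambda^k(\rho+2^{-R})\lesssim\Lambda^k\rho$.

The event $E_J$ is determined by $m+k+1$ of the vectors $V^j$. Given these, the coordinates of $U$ are independent with densities at most $2^{m+k}$. The first fact gives $\Pr(E_J\cap F)\lesssim\pi\Lambda^k\rho$. Insert this in (6). $\square$

**Theorem 3.** *For every $k\ge1$ and $s>1/3$ there are $\tau$, $T$ and $c>0$, depending only on $k$ and $s$, such that the tied scheme has the following property. If $K$ satisfies (2), then*
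$$\Pr\{\Pi\cap A\ne\emptyset\}\ge c\,(\rho\varepsilon)^s .$$
*If $0\in Q_C$, then also*
$$\Pr\{\Pi\cap A\ne\emptyset\}\ge\frac{c\,\varepsilon^s}{\ln^{2k+1}(e/\rho)} .$$

**Proof.** Fix integers $m\ge1$ and $r>k$. Coordinate $i$ has the *input* $v_i=(V_i^1,\dots,V_i^{m+k+1})$. Give it an independent *label* $\zeta_i=(\sigma_i^j,g_i^j)_{j\le m}$, uniform on $(\{-1,1\}\times\{1,\dots,r\})^m$. Call the label *plain* if all $g_i^j>k$ and some $\sigma_i^j=1$. A label fails to be plain with probability
$$\tau:=1-(1-k/r)^m(1-2^{-m}).$$

Define a kernel $W$ as follows. If $\zeta_i$ is plain, output the sign $V_i^{J_i}$, where $J_i$ is the least $j$ with $\sigma_i^j=1$. Otherwise output the pair $(v_i,\zeta_i)$. Let $T$ be the number of possible pairs, and regard each pair as the name of a group. Under uniform inputs, the output word generates exactly the random set $\Pi$ of the tied scheme.

Given a plain label, $J_i=j$ with probability $\omega_j=2^{-j}/(1-2^{-m})$. The event that the label is plain is independent of the input and can be read from the output. Lemma 3 therefore shows that Lemma 2 applies with
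$$s_0=\sum_j\omega_j^2+\tau=\frac{1+2^{-m}}{3(1-2^{-m})}+\tau,\qquad H=2^{m+k+1}.$$
Choose $m$ large, then $r$ large, and then $\alpha$ small, so that $s_1<\min\{s,1\}$.

Now fix inputs in the event of Lemma 5. There is $y\in\mathrm{conv}\{V^{m+1},\dots,V^{m+k+1}\}$ with $x=X_m+2^{-m}y\in A$. Declare all coordinates *active*. For $j=m,\dots,1$, proceed as follows.

1. Put $d_i=2^{-j}(V_i^j-y_i)$ for active $i$, and $d_i=0$ otherwise.
2. Apply Lemma 4 with $(\sigma^j,g^j)$. If the required $t$ exists, replace $x$ by $x(t)$. Otherwise the procedure fails.
3. Deactivate the coordinates with $g_i^j\le k$. For the remaining active ones, set $y_i\leftarrow V_i^j$ whenever $\sigma_i^j=1$.

Coordinates that stay active follow (4). In particular, $x_i\pm d_i\in[-1,1]$ at every step, as Lemma 4 requires. So all $m$ steps succeed with probability at least $(2r^k)^{-m}$.

When they do, the final point lies in $A$, and each coordinate with a plain label equals $V_i^{J_i}$. The initial values and all the steps depend on $i$ only through $(v_i,\zeta_i)$. Hence coordinates in the same group are equal, and the final point lies in $\Pi\cap A$. Lemma 2 gives
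$$\Pr\{\Pi\cap A\ne\emptyset\}\ge(2r^k)^{-m(1+1/\alpha)}\,\pi^{s_1}.$$

Finally, apply Lemma 5 with $a\ge\rho\varepsilon$ and
$$\ell\le\ln\frac e{\rho\varepsilon}\le\ln\frac e\rho\,\ln\frac e\varepsilon .$$
Since $s_1<s$, the powers of $\ln(e/\rho\varepsilon)$ in the first bound, and of $\ln(e/\varepsilon)$ in the second, can be absorbed into $c$. $\square$

## 5 Sample Size

### 5.1 Sufficient Sample Size

If each independent trial finds a point outside $K$ with probability at least $p$, then $p^{-1}\ln(1/\delta)$ trials are enough. With (2), Theorems 1 and 2 give the following.

**Corollary 1.** *Let $Q_C=Q$ and $L=\ln(3/\varepsilon)$. The vertex scheme is reliable for every quasi-convex $u$ if*
$$N\ge\min\Big\{\varepsilon^{-1/3}e^{C\sqrt{L\ln L}},\ (36/\varepsilon)^{5/9}\Big\}\ln\frac1\delta .$$

For $\varepsilon=\delta=10^{-6}$, formula (1) requires about $1.4\times10^7$ samples. By Corollary 1, $2.2\times10^5$ vertices suffice in every dimension.

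If $\Pi$ meets $A$, then some vertex of $\Pi\cap Q_C$ lies outside $K$. Theorem 3 therefore yields the next result.

**Corollary 2.** *Let $Q_C$ be defined by $k$ linear inequalities, and let $s>1/3$ and $\delta\le1/2$. The tied scheme is reliable for every quasi-convex $u$ with*
$$O_{k,s}\big((\rho\varepsilon)^{-s}\ln(1/\delta)\big)$$
*evaluations. If $0\in Q_C$, then $O_{k,s}\big(\varepsilon^{-s}\ln^{2k+1}(e/\rho)\ln(1/\delta)\big)$ evaluations suffice.*

The constants in Corollary 2 are very large, and we do not know whether the dependence on $\rho$ can be removed.

The method also applies to the stability margin problem. Let $\mathcal S$ be a convex set of stable parameters containing $0$, such as the region certified by a fixed Lyapunov matrix. Take $Q_C=Q\setminus\mathcal S$ and $u(q)=\|q\|_\infty$, which is now to be minimized. For this problem, [4, Theorem 3] requires about $(\rho\varepsilon)^{-1}\ln(1/\delta)$ uniform samples. We use line searches toward random vertices instead:
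$$\hat u_{\min}:=\min_{i\le N}\ \sup\{t\in[0,1]:tV^i\in\mathcal S\}.$$

**Corollary 3.** *If $N\ge\ln(1/\delta)/\psi(\rho\varepsilon)$, then*
$$\Pr\Big\{\mathrm{vol}\{q\in Q_C:u(q)\ge\hat u_{\min}\}\ge(1-\varepsilon)\rho\Big\}\ge1-\delta .$$
*Thus $(\rho\varepsilon)^{-1/3-o(1)}\ln(1/\delta)$ line searches suffice as $\rho\varepsilon\to0$.*

**Proof.** By continuity there is $\gamma\in(0,1)$ with $\mathrm{vol}(\gamma Q\setminus\mathcal S)=\rho\varepsilon$. The convex set $\gamma^{-1}\mathcal S$ misses at least $\rho\varepsilon$ of the volume of $Q$. So each $\gamma V^i$ lies outside $\mathcal S$ with probability at least $\psi(\rho\varepsilon)$. If one of them does, then $\hat u_{\min}\le\gamma$, which gives the volume bound. $\square$

### 5.2 Necessary Sample Size

Let $\Psi(t)$ be the probability that a standard normal variable exceeds $t$ in absolute value. For $\kappa\in[1/3,1]$, put
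$$t_\varepsilon:=\Psi^{-1}(\varepsilon),\qquad\eta_\kappa:=\Psi\big(t_\varepsilon/\sqrt{3\kappa}\big).$$

**Theorem 4.** *Let $Q_C=\{q\in Q:|q|^2\le\kappa n\}$. Suppose that for infinitely many $n$, some algorithm with $N$ evaluations is reliable for every convex $u$. Then*
$$N\ge\frac{\ln(1/\delta)}{\ln\frac1{1-\eta_\kappa}} .$$

**Proof.** Fix $0<t<t_\varepsilon$. Let $\theta$ be a standard normal vector in $\mathbb R^n$, and consider the convex index
$$u_\theta(q):=\max\big\{0,\ |\langle\theta,q\rangle|-t\sqrt{n/3}\big\}.$$
For each fixed $q\in Q_C$ we have $\Pr\{u_\theta(q)>0\}\le\Psi(t/\sqrt{3\kappa})$.

Condition on the algorithm's own randomness, and let $q^1,\dots,q^N$ be the points it chooses when every answer is $0$. These points do not depend on $\theta$. Šidák's inequality [16] states that centered jointly normal variables $Z_i$ satisfy $\Pr\{|Z_i|\le c\text{ for all }i\}\ge\prod_i\Pr\{|Z_i|\le c\}$. Hence
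$$\Pr\{\hat u_{\max}=0\}\ge\big(1-\Psi(t/\sqrt{3\kappa})\big)^N .$$

Let $X,X'$ be independent and uniform on $Q_C$. By the central limit theorem, $\liminf_n\rho\ge1/2$. The law of large numbers on $Q$ therefore gives $|X|^2/n\to1/3$ and $\langle X,X'\rangle/n\to0$ in probability. So $(\langle\theta,X\rangle,\langle\theta,X'\rangle)/\sqrt{n/3}$ converges in law to a pair of independent standard normal variables.

It follows that the first two moments of $1-F_{u_\theta}(0)$ tend to $\Psi(t)$ and $\Psi(t)^2$. Since $\Psi(t)>\varepsilon$, we have $F_{u_\theta}(0)<1-\varepsilon$ with probability tending to $1$. Averaging the failure probability over $\theta$ gives
$$\delta\ge\big(1-\Psi(t/\sqrt{3\kappa})\big)^N-o(1).$$
Let $n\to\infty$, and then $t\uparrow t_\varepsilon$. $\square$

For $\kappa=1$ the constraint is void. The estimate $\Psi(t)\asymp e^{-t^2/2}/t$ shows that $\eta_1\asymp(\varepsilon/\ln(1/\varepsilon))^{1/3}$ for $\varepsilon\le1/2$. Together with Corollary 1, this determines the exponent.

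**Corollary 4.** *Let $N^*$ be the least number of evaluations that is reliable on the box for every $n$ and every quasi-convex $u$. There are absolute constants $c,C>0$ such that, for $\varepsilon,\delta\le1/2$ and $L=\ln(3/\varepsilon)$,*
$$c\,\varepsilon^{-1/3}L^{1/3}\ln\frac1\delta\ \le\ N^*\ \le\ \varepsilon^{-1/3}e^{C\sqrt{L\ln L}}\ln\frac1\delta .$$

The exact subpolynomial factor remains open. Since linear constraints may be redundant, the exponent of $\varepsilon$ in Corollary 2 cannot be lowered below $1/3$ either.

For $\kappa=1/3$ we have $\eta_\kappa=\varepsilon$ and $\rho\to1/2$. The bound of Theorem 4 then coincides with (1), which uniform sampling from $Q_C$ attains [4].

**Corollary 5.** *Let $Q_C=\{q\in Q:|q|^2\le n/3\}$. Algorithms with $N$ evaluations that are reliable for every convex $u$ exist in every dimension if and only if (1) holds.*
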